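\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathbb G}

\title{Approximate Nash Equilibria from Entropy-Regularized\\ Mean Field Games via Direct Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cui and Koeppl showed that, in finite mean field games with a finite horizon, Boltzmann and relative entropy equilibria at low temperature are approximate Nash equilibria of the unregularized game with many agents. We give a short, self-contained proof. It telescopes the mean field value function along the trajectory of the deviating agent in the $N$-agent game itself. One argument then covers both kinds of equilibrium, and the agent is never compared with a representative agent. The resulting error bound is explicit and also holds against deviations that observe the entire history. The same estimates give the accompanying contraction theorem with a smaller temperature threshold.
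\end{abstract}

\section{Introduction}

Mean field games (MFGs), which go back to \citet{huang} and \citet{lasry}, describe a large population of agents by its state distribution. An algorithm for MFGs needs two guarantees: it should converge, and its output should be close to a Nash equilibrium when finitely many agents play it.

For finite state and action spaces, \citet{cui} replace best responses by softmax policies of temperature $\eta$. They prove convergence for large $\eta$ (their Theorem~3) and the approximate Nash property for small $\eta$ (their Theorem~4). We take the latter as the main theorem, since it connects their method to the original game. Its proof runs through eleven lemmas on the limit $\eta\to0$, on top of six lemmas on the limit $N\to\infty$.

\paragraph{A motivating example.}
Suppose that an agent makes a single choice between two exits, with probabilities proportional to $\exp(\text{payoff}/\eta)$. Compared with the better exit, it loses at most $\eta\log2$ on average, whatever the payoffs are and however nearly they are tied. If the return in the dynamic $N$-agent game can be written as a sum over $T$ such choices, no analysis of the limit $\eta\to0$ is needed.

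\paragraph{Our contribution.}
We write the return in this way, using the value function from which the softmax policy was computed. This function does not solve the Bellman equation of the $N$-agent game, but a telescoping sum does not require it to. The only error comes from the distance between the empirical measure and the mean field, which a variance estimate controls.

The usual route first proves near-optimality in the MFG and then transfers it to $N$ agents by comparing the deviating agent with a representative one. Here one identity replaces both stages. We never estimate the law of the deviating agent, the optimal value of the $N$-agent game, or the return of any policy in the MFG. The main theorem follows in full (Theorem~\ref{th:nash}), and we also reprove the contraction theorem (Theorem~\ref{th:contr}). The individual tools are standard and are credited in Section~\ref{sec:related}.

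\section{Finite mean field games}

\subsection{Finite agent games}

The model is that of \citet{cui}. Fix finite sets $\mathcal S$ of states and $\mathcal A$ of actions, times $\mathcal T=\{0,\dots,T-1\}$ and an initial law $\mu_0\in\mathcal P(\mathcal S)$. Transition probabilities $p(s'\mid s,a,\nu)$ and rewards $r(s,a,\nu)$ depend on a population distribution $\nu\in\mathcal P(\mathcal S)$. Let $\Pi$ be the set of Markov policies $\pi=(\pi_t(a\mid s))_{t\in\mathcal T}$.

In the $N$-agent game, the initial states $S_0^1,\dots,S_0^N$ are independent with law $\mu_0$. Write $\G_t=\frac1N\sum_i\delta_{S_t^i}$ for the empirical measure, and $H_t$ for the history of all states up to time $t$ and all actions before time $t$. Given $H_t$, the agents independently draw
\[
A_t^i\sim\pi^i_t(\cdot\mid S_t^i),\qquad S_{t+1}^i\sim p(\cdot\mid S_t^i,A_t^i,\G_t).
\]
The return of agent $i$ is $J_i^N(\pi^1,\dots,\pi^N)=\E\sum_{t\in\mathcal T}r(S_t^i,A_t^i,\G_t)$.

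\begin{definition}
A tuple in $\Pi^N$ is an $\varepsilon$-Markov-Nash equilibrium if no agent can raise its return by more than $\varepsilon$ by switching alone to another policy in $\Pi$.
\end{definition}

We will even let the deviating agent use a \emph{general policy} $\sigma$, which draws the action from a distribution $\sigma_t(\cdot\mid H_t)$.

\subsection{Mean field games}

Let $\mathcal M$ be the set of mean fields, i.e.\ sequences $\mu=(\mu_t)_{t\in\mathcal T}$ in $\mathcal P(\mathcal S)$ that start at $\mu_0$. A policy $\pi\in\Pi$ induces the mean field $\mu=\Psi(\pi)$ through
\[
\mu_{t+1}=F_t^\pi(\mu_t),\qquad F_t^\pi(\nu)=\sum_{s,a}\nu(s)\,\pi_t(a\mid s)\,p(\cdot\mid s,a,\nu).
\]
We write $\nu(f)=\sum_x\nu(x)f(x)$ and use the total variation distance $d(\nu,\nu')=\frac12\sum_x|\nu(x)-\nu'(x)|$. Its maximum over $t$ defines $d_{\mathcal M}$, and its maximum over $t,s$ defines $d_\Pi$. As the spaces are finite, the following is equivalent to Assumption~2 of \citet{cui}.

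\begin{assumption}\label{as}
There is $L\ge0$ such that, for all $s,a,\nu,\nu'$,
\[
|r(s,a,\nu)-r(s,a,\nu')|\le L\,d(\nu,\nu'),\qquad
d\big(p(\cdot\mid s,a,\nu),p(\cdot\mid s,a,\nu')\big)\le L\,d(\nu,\nu').
\]
\end{assumption}

Our bounds involve three constants that depend only on the game:
\[
M=\max|r|,\qquad K=(1+2TM)L,\qquad B=\sum_{k=0}^{T-1}(1+L)^k.
\]

\section{Approximate mean field equilibria}

An iteration map on $\mathcal M$ built from deterministic best responses has finite image. Since $\mathcal M$ is connected, such a map is constant or discontinuous (cf.\ \citealp[Theorem~2]{cui}). This is the reason for smoothing the best response.

\subsection{Relative entropy and Boltzmann iteration}

Fix a temperature $\eta>0$ and a prior $q\in\Pi$ whose smallest entry $q_{\min}$ is positive. Given $\mu\in\mathcal M$, set $V_T=0$ and define backwards in time
\begin{align*}
Q_t(s,a,\nu)&=r(s,a,\nu)+\sum_{s'}p(s'\mid s,a,\nu)V_{t+1}(s'),
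&Q_t(s,a)&=Q_t(s,a,\mu_t),\\
W_t(s)&=\eta\log\sum_a q_t(a\mid s)\,e^{Q_t(s,a)/\eta},
&V_t(s)&=\begin{cases}W_t(s)&\text{(RelEnt)},\\ \max_aQ_t(s,a)&\text{(Boltzmann)}.\end{cases}
\end{align*}
In the notation of \citet{cui}, $Q_t(s,a)$ is $\tilde Q_\eta(\mu,t,s,a)$ in the RelEnt case and $Q^*(\mu,t,s,a)$ in the Boltzmann case. The extra argument $\nu$ lets us change the current population while keeping $V_{t+1}$ fixed. In both cases the response $\pi=\Phi_\eta(\mu)$ is
\begin{equation}\label{eq:policy}
\pi_t(a\mid s)=q_t(a\mid s)\,e^{(Q_t(s,a)-W_t(s))/\eta}.
\end{equation}

\begin{definition}
A pair $(\pi,\mu)$ with $\pi=\Phi_\eta(\mu)$ and $\mu=\Psi(\pi)$ is an $\eta$-RelEnt or $\eta$-Boltzmann mean field equilibrium (MFE), according to the choice of $V$. An exact MFE is a pair with $\mu=\Psi(\pi)$ in which, for the Boltzmann choice of $V$, every $\pi_t(\cdot\mid s)$ is supported on maximizers of $Q_t(s,\cdot)$.
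\end{definition}

\subsection{Theoretical properties}

The second part of the following statement is Theorem~4 of \citet{cui}.

\begin{theorem}\label{th:nash}
Under Assumption~\ref{as}, let $(\pi,\mu)$ be an $\eta$-RelEnt or $\eta$-Boltzmann MFE. For every $N\ge1$ and every general policy $\sigma$,
\begin{equation}\label{eq:main}
J_1^N(\sigma,\pi,\dots,\pi)-J_1^N(\pi,\dots,\pi)\le T\eta\log\frac1{q_{\min}}+3TKB\sqrt{\frac{|\mathcal S|}{N}}.
\end{equation}
In particular, let $(\pi_n,\mu_n)$ be equilibria of either kind at temperatures $\eta_n\to0$, and let $\varepsilon>0$. Then there are $n',N'$ such that $(\pi_n,\dots,\pi_n)\in\Pi^N$ is an $\varepsilon$-Markov-Nash equilibrium whenever $n>n'$ and $N>N'$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:nash}.
\end{proof}

At high temperature, the equilibrium can be computed by iterating $\Gamma_\eta=\Psi\circ\Phi_\eta$.

\begin{theorem}\label{th:contr}
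Under Assumption~\ref{as}, in both cases and for every $\eta>0$, the maps $\mu\mapsto Q_t(s,a)$ are $TK$-Lipschitz and $\Psi$ is $B$-Lipschitz. If $K_Q$ is any common Lipschitz constant of the former maps and $K_\Psi$ is any Lipschitz constant of $\Psi$, then $\Gamma_\eta$ is Lipschitz with constant $K_QK_\Psi/(2\eta)$. It is therefore a contraction if $\eta>K_QK_\Psi/2$.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:contr}.
\end{proof}

This contains Theorem~3 of \citet{cui}. That result requires $\eta$ to exceed both an auxiliary $\eta'>0$ and our threshold multiplied by $|\mathcal A|(|\mathcal A|-1)q_{\max}^2/q_{\min}^2$, where $q_{\max}$ is the largest entry of $q$. The factor is at least $2$ unless $|\mathcal A|=1$, in which case $\Gamma_\eta$ is constant.

Lipschitz continuity matters in Theorem~\ref{th:nash} only for the rate in $N$. Dropping it also recovers Theorem~1 of \citet{cui}, on exact MFE.

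\begin{proposition}\label{prop:cont}
If $r$ and $p$ are merely continuous, then \eqref{eq:main} holds with its last term replaced by a sequence $\varepsilon_N\to0$ that depends only on the game. For an exact MFE, the left side of \eqref{eq:main} is at most $\varepsilon_N$.
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:cont}.
\end{proof}

\section{Related work}\label{sec:related}

\citet{cui} show that the values of softmax policies converge uniformly in $\mu$ as $\eta\to0$, using action gaps, equicontinuity and, in the RelEnt case, Dini's theorem. They pass to $N$ agents following \citet{saldi}. Their lemma for that passage is stated for a fixed population policy, while the theorem needs $N'$ to be independent of $n$. This uniformity is explicit in \eqref{eq:main}.

The shortest alternative proof we know how to assemble from the literature has three stages. First, one bounds the loss due to regularization in a Markov decision process, as in \citet{geist}; see \citet{xie} for the use of this bound in MFGs. Boltzmann policies do not optimize the regularized objective, so they need a variant. Second, one bounds the error of the empirical measure. Third, one compares $N$-agent returns with mean field returns. \citet[Theorem~3.2]{yardim} carry out the last two stages for exact MFE, at rate $N^{-1/2}$, and show that exponential dependence on the horizon cannot be avoided in general. Thus neither order of magnitude in \eqref{eq:main} is new. Our Step~1 is the standard second stage, and our saving is that the first and third become a single telescoping sum. The monograph of \citet[Theorem~2.1]{guo} proves the approximate Nash property of exact MFE when $p$ does not depend on the population, so that the deviating agent has the same dynamics in both games.

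Closest in method are \citet[Section~2.1]{cheng}, who work in a more general, risk-averse setting. They also telescope in the $N$-agent game, but with its own optimal value function. They then show that this function is close to the mean field value function, and that the law of each agent is close to its mean field counterpart. Telescoping with the mean field value function from the start removes both approximation steps.

The telescoping identity itself is the verification argument of dynamic programming. In reinforcement learning it appears as reward shaping \citep{ng} and as the performance difference lemma \citep{kakade}. Evaluating a limiting value function along $N$-agent trajectories is also familiar in continuous time, for instance with the master equation \citep{cardaliaguet}. The properties of softmax and log-sum-exp that we derive are well known \citep{gao,geist}.

\section{Evaluation}

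We test the constants on two games that can be solved by hand.

\subsection{Exploitability}

Take one state and two actions, with prior $(\zeta,1-\zeta)$ for $0<\zeta\le\frac12$. Let the rewards be $\theta\eta\log(1/\zeta)$ and $0$, where $0<\theta<1$. Here $L=0$, so the last term of \eqref{eq:main} vanishes. Always playing the first action improves on the equilibrium policy by
\[
\theta\cdot\frac{1-\zeta}{1-\zeta+\zeta^{1-\theta}}\cdot T\eta\log\frac1\zeta .
\]
Letting $\zeta\to0$ and then $\theta\to1$ shows that the first term of \eqref{eq:main} cannot be multiplied by any universal constant below $1$.

\subsection{Convergence}

In the toy example of \citet[Section~3.1]{cui}, agents move left or right once and then pay the fraction of the population on their side. One can take $K_Q=K_\Psi=1$, so Theorem~\ref{th:contr} gives a contraction for $\eta>\frac12$. With the uniform prior, $\Gamma_\eta$ sends the split $(x,1-x)$ to one with left mass $1/(1+e^{(2x-1)/\eta})$. The slope at $x=\frac12$ is $-1/(2\eta)$, so the threshold is exact in this game.

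\section{Conclusion}

The approximate Nash property of regularized equilibria can be checked directly in the $N$-agent game, with a variance estimate, a telescoping sum and the nonnegativity of relative entropy. The conflict between the two guarantees remains: Theorem~\ref{th:nash} is useful at low temperature, and Theorem~\ref{th:contr} at high temperature.

\appendix
\section{Proofs}

\subsection{Lipschitz continuity}

We need two one-step estimates. Changing the three factors in the definition of $F_t^\pi(\nu)$ one at a time gives
\begin{equation}\label{eq:F}
d\big(F_t^\pi(\nu),F_t^{\pi'}(\nu')\big)\le d(\nu,\nu')+d_\Pi(\pi,\pi')+L\,d(\nu,\nu').
\end{equation}
For both choices of $V$, the number $V_t(s)$ lies between $\min_aQ_t(s,a)$ and $\max_aQ_t(s,a)$, so $|V_t|\le(T-t)M$ by backward induction. Since $|\nu(f)-\nu'(f)|\le2\|f\|_\infty d(\nu,\nu')$, it follows that
\begin{equation}\label{eq:Q}
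|Q_t(s,a,\nu)-Q_t(s,a)|\le(1+2TM)L\,d(\nu,\mu_t)=K\,d(\nu,\mu_t).
\end{equation}

\subsection{Proof of Theorem~\ref{th:nash}}\label{app:nash}

\begin{proof}
Let agent $1$ use any general policy $\sigma$, possibly $\pi$ itself, while all others use $\pi$. Put $\beta=\frac32\sqrt{|\mathcal S|/N}$ and $\kappa=\eta\log(1/q_{\min})$.

\medskip\noindent\emph{Step 1: the population stays close to $\mu$.}
The empirical measure $\G$ of independent $\mathcal S$-valued variables $X^1,\dots,X^N$ satisfies
\[
\sum_s\operatorname{Var}\G(s)\le\frac1{N^2}\sum_{i,s}\mathbb P(X^i=s)=\frac1N,
\qquad\text{hence}\qquad
\E\,d(\G,\E\G)\le\frac12\sqrt{\frac{|\mathcal S|}N}
\]
by Cauchy--Schwarz. This applies to $\G_0$, and to $\G_{t+1}$ conditionally on $H_t$. Moreover, $\E[\G_{t+1}\mid H_t]$ and $F_t^\pi(\G_t)$ are averages of $N$ probability vectors, one per agent, which agree except for agent $1$. Their distance is therefore at most $1/N\le\sqrt{|\mathcal S|/N}$. For $e_t=\E\,d(\G_t,\mu_t)$, the triangle inequality and \eqref{eq:F} give
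\[
e_0\le\beta,\qquad e_{t+1}\le\beta+\E\,d\big(F_t^\pi(\G_t),F_t^\pi(\mu_t)\big)\le\beta+(1+L)e_t .
\]
Thus $e_t\le B\beta$ for all $t\in\mathcal T$.

\medskip\noindent\emph{Step 2: the return telescopes.}
Write $S_t,A_t$ for the state and action of agent $1$. By the dynamics of the $N$-agent game,
\[
\E\,Q_t(S_t,A_t,\G_t)=\E\big[r(S_t,A_t,\G_t)+V_{t+1}(S_{t+1})\big].
\]
Subtracting $\E V_t(S_t)$, summing over $t$ and using $V_T=0$, we obtain
\[
J_1^N(\sigma,\pi,\dots,\pi)=\mu_0(V_0)+\sum_{t\in\mathcal T}\E\big[Q_t(S_t,A_t,\G_t)-V_t(S_t)\big].
\]
Set $D_t(\sigma)=\E[Q_t(S_t,A_t)-V_t(S_t)]$. By \eqref{eq:Q} and Step~1,
\begin{equation}\label{eq:tele}
\Big|J_1^N(\sigma,\pi,\dots,\pi)-\mu_0(V_0)-\sum_{t\in\mathcal T}D_t(\sigma)\Big|\le K\sum_{t\in\mathcal T}e_t\le TKB\beta .
\end{equation}

\medskip\noindent\emph{Step 3: each decision loses at most $\kappa$.}
By \eqref{eq:policy},
\[
Q_t(s,a)-W_t(s)=\eta\log\frac{\pi_t(a\mid s)}{q_t(a\mid s)} .
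\]
The right side is at most $\kappa$. Its average under $\pi_t(\cdot\mid s)$ is $\eta$ times a relative entropy, and so is nonnegative. Hence, in every state $s$,
\[
\max_aQ_t(s,a)-\kappa\;\le\;W_t(s)\;\le\;\sum_a\pi_t(a\mid s)Q_t(s,a).
\]
If $V_t=W_t$, then $D_t(\sigma)\le\kappa$ and $D_t(\pi)\ge0$. If $V_t=\max_aQ_t$, then $D_t(\sigma)\le0$ and $D_t(\pi)\ge-\kappa$. These bounds hold whatever the law of $S_t$ is, and in both cases $D_t(\sigma)-D_t(\pi)\le\kappa$.

\medskip
Applying \eqref{eq:tele} to $\sigma$ and to $\pi$ bounds the gain from deviating by $T\kappa+2TKB\beta$, which is \eqref{eq:main}. By symmetry, the same bound holds for every agent. For the second assertion, choose $n'$ so that $T\eta_n\log(1/q_{\min})\le\varepsilon/2$ for all $n>n'$, and take $N'\ge|\mathcal S|(6TKB/\varepsilon)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:contr}}\label{app:contr}

\begin{proof}
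Iterating \eqref{eq:F} from the common initial law $\mu_0$ shows that $\Psi$ is $B$-Lipschitz.

Let $Q,V$ belong to $\mu$ and $Q',V'$ to $\mu'$. Put $\Delta_t=\max_{s,a}|Q_t(s,a)-Q'_t(s,a)|$ and $\Delta_T=0$. Both rules that produce $V_t(s)$ from $Q_t(s,\cdot)$ are monotone and commute with adding a constant, so $\|V_t-V'_t\|_\infty\le\Delta_t$. Inserting $Q_t(s,a,\mu'_t)$ between $Q_t(s,a)$ and $Q'_t(s,a)$ and using \eqref{eq:Q} gives
\[
\Delta_t\le K\,d_{\mathcal M}(\mu,\mu')+\Delta_{t+1},
\qquad\text{hence}\qquad
\Delta_t\le TK\,d_{\mathcal M}(\mu,\mu').
\]

Now fix $t,s$ and put $h=Q'_t(s,\cdot)-Q_t(s,\cdot)$. For $\theta\in[0,1]$, let $\rho_\theta$ be the probability vector proportional to $q_t(a\mid s)e^{(Q_t(s,a)+\theta h(a))/\eta}$. Then $\partial_\theta\rho_\theta(a)=\rho_\theta(a)(h(a)-\rho_\theta(h))/\eta$, so by Cauchy--Schwarz
\[
d(\rho_0,\rho_1)\le\frac1{2\eta}\int_0^1\sqrt{\operatorname{Var}_{\rho_\theta}(h)}\;\mathrm d\theta
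\le\frac{\|h\|_\infty}{2\eta}\le\frac{K_Q}{2\eta}\,d_{\mathcal M}(\mu,\mu').
\]
The vectors $\rho_0$ and $\rho_1$ are the responses to $\mu$ and $\mu'$ at $(t,s)$. Thus $\Phi_\eta$ is $K_Q/(2\eta)$-Lipschitz, and composing with $\Psi$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cont}}\label{app:cont}

\begin{proof}
Let $\omega(x)$ be the infimum of $u+vx$ over all $u,v\ge0$ such that both left sides in Assumption~\ref{as} are at most $u+v\,d(\nu,\nu')$ for all $s,a,\nu,\nu'$. Since $r$ and $p$ are bounded and uniformly continuous, every $u>0$ admits such a $v$. Hence $\omega$ is finite, concave and nondecreasing, and $\omega(x)\to0$ as $x\to0$.

Estimates \eqref{eq:F} and \eqref{eq:Q} hold with $\omega(d)$ in place of $L\,d$. By Jensen's inequality, Step~1 of Appendix~\ref{app:nash} gives $e_t\le x_t$, where $x_0=\beta$ and $x_{t+1}=\beta+x_t+\omega(x_t)$. Each $x_t$ depends only on the game and $N$, and tends to zero as $N\to\infty$. Again by Jensen's inequality, the left side of \eqref{eq:tele} is at most $\varepsilon_N/2$, where
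\[
\varepsilon_N=2(1+2TM)\sum_{t\in\mathcal T}\omega(x_t)\to0 .
\]
Step~3 is unchanged. For an exact MFE it is replaced by $D_t(\sigma)\le0=D_t(\pi)$.
\end{proof}

\end{document}
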